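# Tight Time and Sample Bounds for ε-Relaxation with Dual Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yao and Yin (2026) warm-start the ε-relaxation algorithm for minimum-cost flow with a predicted dual. For $n$ nodes, costs up to $C$ and prediction error $\eta$, they bound the running time by $O(n^3\log\eta)$ and its pseudo-dimension by $O(n\log(nC))$. We determine how far both bounds can be improved. The time bound is tight under every node order and tie-breaking rule. The sample bound depends on how the number of scaling phases is set. If this number is a tuned parameter, every learner needs $\Omega(n\log(nC))$ samples, although $O(n)$ suffice to minimize the prediction error. If it is set from the error on each instance, the bound improves to a tight $\Theta(n\log n)$ for all $n\le C\le 2^{2^n}$.

## 1 Introduction

Minimum-cost flow is often solved many times on one network with changing costs, so it is natural to learn a starting point from past instances. Chen, Yao and Yin (2026), henceforth CYY, do this for ε-relaxation (Bertsekas 1986). With $m$ edges and infinity norm error $\eta$, their algorithm takes $O(n^3\log\eta)$ time, and $O(mn\log\eta)$ time on 0/1 flows.

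Their learning guarantee differs from earlier ones for warm starts. It concerns the running time itself, rather than a distance to an optimal solution. Its proof counts all rounded predictions, and so charges for every bit of every coordinate. One would expect the running time to ignore most of these bits. This leads to our question: *Are the logarithms in these bounds necessary?*

### 1.1 Our contributions

**Time complexity.** We give 0/1 instances of every density on which each scaling phase makes exactly $(n-1)^2$ price rises. The running time is $\Omega(mn\log\eta)$, so both bounds above are tight (Theorem 1).

**Sample complexity.** Let $T$ be the number of phases and $c$ the scaling factor. The table gives sample bounds at constant accuracy. The theorems state the parameter ranges.

| Choice of $T$ | CYY | This work |
|---|---|---|
| Fixed in advance | $O(n\log(nC))$ | $\Theta(n\log(C/c^T))$ for the best learner (Theorem 2) |
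| Learned with the prediction | not treated separately | $\Omega(n\log(nC))$ for every learner (Theorem 3) |
| Set from the error | $O(n\log(nC))$ | $\Theta(n\log n)$ for uniform convergence (Theorem 4) |

For fixed $T$, the bound of CYY for feature-based predictors is tight as well (Corollary 1).

**Technique.** We build a network on which ε-relaxation evaluates a min/max circuit, in whatever order it sweeps the nodes. The costs select one bit of one predicted price. That bit decides whether $\Theta(n)$ pairs of nodes start outbidding each other in small steps.

Our lower bounds concern this algorithm, without added heuristics such as edge fixing or global price updates. Minimum-cost flow itself is solvable in almost-linear time (Chen et al. 2022).

### 1.2 Related work

**Hard instances for flow algorithms.** Bertsekas and Eckstein (1988) and Goldberg and Tarjan (1990) prove the $O(n^3\log(nC))$ bound for cost scaling. Price wars are a well-known weakness of the unscaled method (Bertsekas 1998), and we use them as a component. Konrad et al. (2026) give hard paths for an auction algorithm for unweighted matching. We know of no earlier example in which every phase of ε-relaxation is expensive. Our layers of geometrically growing capacity resemble the networks of Zadeh (1973) and Disser and Skutella (2015).

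**Algorithms with predictions.** Dinitz et al. (2021) introduced learned duals. For the infinity norm error, $O(n/\alpha^2)$ samples give accuracy $\alpha$ relative to the price range (Sakaue and Oki 2023). Le, Nguyen and Nguyen (2026) prove minimax bounds for warm starts under squared distance. Parker et al. (2026) show that equally accurate simplex bases can have very different solution costs.

**Data-driven algorithm design.** In the framework of Gupta and Roughgarden (2017), Sakaue and Oki (2022) bound the pseudo-dimension of A* with learned heuristic values between $\Omega(n)$ and $O(n\log(nC))$. Sharma (2026) proves shattering bounds for the iteration count of gradient descent with a learned initialization, on possibly discontinuous objectives. Bit extraction and repeated folding come from the theory of neural networks (Telgarsky 2016; Bartlett et al. 2019). We realize them inside a flow algorithm, against a learner that also controls the initial price of every gate.

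## 2 Preliminaries

### 2.1 Warm-start ε-relaxation

**Problem formulation.** A *network* is a directed graph without parallel edges, with integer supplies and capacities. Lower capacities are zero. An *instance* adds integer costs $|a_e|\le C$. Put $N=n+1$ and fix an integer $c\ge2$. Hidden constants depend only on $c$.

The *surplus* $g_v$ is the supply of $v$ plus its inflow minus its outflow. Under prices $p$, an edge $(v,w)$ has reduced cost $p_v-p_w-a_{vw}$. If unsaturated, it gives a residual arc $v\to w$ with this reduced cost. If it carries flow, it gives a residual arc $w\to v$ with the opposite reduced cost. The condition *1-CS* says that all residual arcs have reduced cost at most 1. Those with reduced cost exactly 1 are *admissible*.

**The algorithm.** An *iteration* at $v$ starts with $g_v>0$ and repeats the following.

1. If no admissible arc leaves $v$, increase $p_v$ as far as 1-CS allows. This is a *rise*.
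2. Otherwise, if $g_v>0$, push as much surplus as possible along an admissible arc.
3. Otherwise, stop.

As in Algorithm 3 of CYY, an iteration may end with a rise at zero surplus. Section 3 uses this last rise. All other results hold with or without it.

A *sweep* visits every node once, in any order, and runs an iteration wherever it finds positive surplus. A *phase* picks any flow satisfying 1-CS and sweeps until all surpluses vanish.

Algorithm 2 of CYY shifts the prediction $\hat p$ to have minimum 0, clips it at $(n-1)C$, and sets $p=\lfloor N\hat p/c^T\rfloor$. For $t=T-1,\dots,0$, it multiplies $p$ by $c$ and runs a phase with costs $\lfloor Na/c^t\rfloor$. Their analysis uses the *adaptive rule*
$$T=\max\{1,\lfloor\log_c\|\hat p-p^*\|_\infty\rfloor\}.$$
Here $p^*\in[0,(n-1)C]^n$ is an optimal dual with minimum 0 that is determined by the instance. The maximum ensures that a phase is run. Their experiments use a tuned value of $T$ instead. The case $T=1$ is the unscaled algorithm with a rounded prediction.

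**Running time.** The *work* $W$ charges $m$ per phase, $n$ per sweep, 1 per push, and $\deg(v)$ per rise of $v$, since a rise scans the edges at $v$.

**Fact 1.**

1. A visit to $v$ ends with $g_v\le0$.
2. From the first rise of $v$ until the end of that phase, $g_v\ge0$.
3. Distinct rises in one iteration make arcs of distinct edges admissible.
4. $W=O\big(n^2T+n(\#\text{sweeps}+\#\text{rises})\big)$.

The first three claims are immediate. For the last, an iteration has at most one nonsaturating push. Within a phase, an arc out of $v$ is saturated at most once while $p_v$ stays fixed.

### 2.2 Learning the prediction

Fix a network and a cutoff $H$. Let $u(a,\hat p)=\min\{W(a,\hat p),H\}$ and $\mathcal U=\{u(\cdot,\hat p):\hat p\in\mathbb R^n\}$. The algorithm makes its free choices by a deterministic rule that sees $\hat p$ only through $T$ and the rounded vector. Our results hold for every such rule.

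A *learner with accuracy $\alpha$* receives i.i.d. instances from an arbitrary distribution. With probability $7/8$, it must return a prediction whose expected loss is within $\alpha H$ of the best. *Uniform convergence with accuracy $\alpha$* means that, with probability $7/8$, all empirical losses are within $\alpha H$ of their expectations. Both are achieved with $O(\operatorname{Pdim}(\mathcal U)/\alpha^2)$ samples, where $\operatorname{Pdim}$ is the pseudo-dimension (Li, Long and Srinivasan 2001).

## 3 Time Complexity

**Theorem 1.** *Let $1\le D\le n-3$, $\eta\ge c$ and $C\ge2\eta$. There is a 0/1 instance with $m=2(n-1)+Dn$ edges and a prediction of error $\eta$ on which every execution under the adaptive rule makes exactly $(n-1)^2$ rises per phase. Its work is $\Omega(mn\log\eta)$.*

*Proof.* Take nodes $v_0,\dots,v_{n-1}$ with zero supply. Join $v_i$ and $v_{i+1}$ by edges of cost 0 in both directions. Add padding edges $(v_i,v_{(i+j)\bmod n})$ of cost $C$ for $2\le j\le D+1$. All capacities are 1, and all degrees are at least $2D+1\ge m/n$.

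The zero flow is optimal, and complementary slackness forces $p^*=0$. Let $\hat p_i=i\eta/(n-1)$, so $T=\lfloor\log_c\eta\rfloor$. Consecutive entries of $N\hat p/c^T$ differ by more than 1. Hence the first phase starts with $p_{i+1}\ge p_i+2$ for all $i$.

Ignore the padding for now, and let $f_i\in\{-1,0,1\}$ be the net flow from $v_i$ to $v_{i+1}$. Initially 1-CS forces $f_i=-1$. So there is one unit of surplus, the *token*, at $v_0$, and one unit of deficit at $v_{n-1}$. Define state $A_j$ by three conditions:

- The token is at $v_j$.
- For $i<j$, we have $f_i=0$ and $p_i=p_{i+1}+1$.
- For $i\ge j$, both $f_i$ and $p_i$ have their initial values.

The phase starts in $A_0$. We show that $A_j$ leads to $A_{j+1}$ with $2j+1$ rises.

Suppose the token is at $v_i$ with $i\ge1$, and that
$$f_{i-1}=0,\qquad f_i=-1,\qquad p_{i-1}=p_i+1,\qquad p_{i+1}\ge p_i+2.$$
This holds for $i=j$ in $A_j$ when $j\ge1$. Then $v_i$ rises by 2 and can push only to the left, which makes $f_{i-1}=-1$. It now has no admissible arc, so it rises to $p_{i+1}+1\ge p_{i-1}+2$. The same situation recurs at $v_{i-1}$, until the token reaches $v_0$. That node rises once, to $p_1+1$. The token then moves right to $v_{j+1}$ without further rises, which gives $A_{j+1}$.

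The phase ends in $A_{n-1}$ after $\sum_{j=0}^{n-2}(2j+1)=(n-1)^2$ rises. Multiplication by $c$ gives $p_i=p_{i+1}+c$. So the next phase starts in the mirror image of the initial situation, and the argument repeats.

It remains to check the padding. Every phase starts with price range at most $\rho=N\eta/c^{T-1}\ge cN$, and the maximum price grows by $n-1$. The scaled padding cost is at least $2\rho-1\ge\rho+n+1$. So padding edges stay empty and never limit a rise. The work is at least $T(n-1)^2m/n$. ∎

Taking $D=n-3$ gives $\Omega(n^3\log\eta)$. If also $\eta=C/2$ and $C\ge n$, this is $\Omega(n^3\log(nC))$.

**Remark 1.** Only one node has positive surplus at any time, and for $D=1$ the graph has bounded degree. So simultaneous iterations give no speedup here. The factor $n/\Delta$ claimed for $\Delta$-colorable graphs in Proposition 1 of CYY needs a further assumption.

## 4 Sample Complexity

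All our sample lower bounds use one construction, which is analyzed in Section 5. Throughout, $n$ is sufficiently large.

**Proposition 1.** *Let $k,L,\lambda,C$ be positive integers. Put $d=\lfloor n/8\rfloor$, $B=2^{k+6}L$ and $H=d^2L/8$. Suppose that*
$$k\le n/8,\qquad L\ge\max\{2k+10,c\},\qquad C\ge2B\lambda.$$
*There is an $n$-node network with a guard instance $a^\circ$, query instances $a^{i,j,b}$ for $i\in[d]$, $j\in[k]$, $b=\pm1$, and predictions $\hat p^\sigma$ for $\sigma\in\{\pm1\}^{d\times k}$, with the following properties. For every $T$ with $\varepsilon:=c^{T-1}/(N\lambda)\le1/(20L)$, there is a set of tame predictions, containing every $\hat p^\sigma$, such that in all executions with $T$ phases:*

*(a) The prediction $\hat p^\sigma$ has work $O\big((k+T)/L+1/n\big)\cdot H$ on $a^\circ$ and on every $a^{i,j,\sigma_{ij}}$.*

*(b) For all $i,j$, a tame prediction has work at least $H$ on $a^{i,j,+1}$ or on $a^{i,j,-1}$.*

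*(c) If $\varepsilon\le1/(nL)$, a prediction that is not tame has work at least $H$ on $a^\circ$.*

*Moreover, every query instance has $p^*=0$. The error of $\hat p^\sigma$ is exactly $\lambda B$ on each query instance and at most $\lambda B$ on $a^\circ$.*

The query instances all have the same optimal dual. So no loss based on the distance to it can tell the fast runs from the slow ones.

We combine the proposition with a standard testing argument, proved in the appendix.

**Lemma 1.** *Let $\Xi$ be a set of parameters with losses in $[0,H]$, and let $0<\alpha\le1/96$. Suppose that instances $a^\circ$ and $a^{i,\pm1}$, for $i\in[q]$, satisfy the following.*

1. *For each $\sigma\in\{\pm1\}^q$, some parameter has loss at most $\alpha H$ on $a^\circ$ and on all $a^{i,\sigma_i}$.*
2. *Each parameter has loss $H$ on $a^\circ$, or has loss $H$ on a member of every pair $a^{i,\pm1}$.*

*Then the pseudo-dimension is at least $q$, and every learner over $\Xi$ with accuracy $\alpha$ needs $\Omega(q/\alpha^2)$ samples.*

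### 4.1 A tuned number of phases

**Theorem 2.** *Fix $T\ge1$ and let $R=C/c^T$. Suppose that $n\le R\le2^n$ and $T\le R^{1/16}$. On every network, $\operatorname{Pdim}(\mathcal U)=O(n\log R)$. For some network and cutoff, $\operatorname{Pdim}(\mathcal U)=\Omega(n\log R)$, and every learner with accuracy $\alpha$ needs*
$$\Omega\!\left(\frac{n\log R}{\alpha^2}\right)$$
*samples whenever $K(n^{-1}+R^{-1/16})\le\alpha\le1/96$. Here $K$ is a constant.*

*Proof.* The upper bound is the counting argument of CYY, as there are at most $(n^2R+1)^n$ rounded predictions.

For the lower bounds, take $k=\lfloor\frac18\log_2R\rfloor$, $L=2^k$ and $\lambda=c^TL$. The condition $C\ge2B\lambda$ reads $R\ge2^{3k+7}$, which holds. Also $\varepsilon=1/(cNL)$, so all parts of Proposition 1 apply. The work in (a) is $O(R^{-1/16}+n^{-1})H$. Apply Lemma 1 with $q=dk$. ∎

If also $c^T\le\sqrt C$, then $\log R=\Theta(\log(nC))$. The lower bound then matches Theorem 3 of CYY in $n$, $C$ and the accuracy. Learning $T$ from the sample does not remove the logarithm.

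**Theorem 3.** *Let $n\le C\le2^n$. For some network and cutoff, every learner over pairs $(T,\hat p)$ with accuracy $1/96$ needs $\Omega(n\log(nC))$ samples.*

*Proof.* Take $L=\lfloor\frac14\log_cC\rfloor$, $\lambda=c^LL$ and $k=\lfloor\delta L\rfloor$, where $\delta\le1/4$ is a small positive constant. The hypotheses of Proposition 1 hold. With $T=1$, the work in (a) is $O(\delta+1/L+1/n)H\le H/96$. This is condition 1 of Lemma 1.

If $T\le L$, then $\varepsilon\le1/(nL)$, and (b) and (c) give condition 2. If $T>L$, every instance costs at least $mT\ge H$, because the network of Section 5 has $m\ge d^2$. Lemma 1 now gives $\Omega(dk)=\Omega(n\log(nC))$. ∎

### 4.2 Feature-based predictors

Suppose each output coordinate of a class of predictors has pseudo-dimension at most $d_{\mathsf{NN}}$. CYY bound the pseudo-dimension of the resulting running times by $O(nd_{\mathsf{NN}}\log(nC))$.

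**Corollary 1.** *Under the assumptions of Theorem 2, for each $d_{\mathsf{NN}}\ge1$ there is such a class whose running times have pseudo-dimension $\Omega(nd_{\mathsf{NN}}\log R)$.*

*Proof.* Make $d_{\mathsf{NN}}$ copies of the shattered set. Give each copy its own standard basis vector of $\mathbb R^{d_{\mathsf{NN}}}$ as its feature, and use linear predictors. Each output coordinate has pseudo-dimension $d_{\mathsf{NN}}$. The copies can receive arbitrary independent predictions, so their union is shattered. ∎

### 4.3 An adaptive number of phases

The adaptive rule keeps only $O(\log n)$ informative bits of each coordinate on any one instance. Different instances may use different scales, but the instance nearest to the prediction determines the finest one.

**Theorem 4.** *Under the adaptive rule, every network has*
$$\operatorname{Pdim}(\mathcal U)=O\big(n\log n+\log\log(nC)\big).$$
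*For $C\ge n$, some network and cutoff have $\operatorname{Pdim}(\mathcal U)=\Omega(n\log n)$. On that network, uniform convergence needs $\Omega(n\log n/\alpha^2)$ samples for $n^{-1/5}\le\alpha\le1/192$.*

*Proof.* Fix $q$ instances with optimal duals $p^*_1,\dots,p^*_q$. Let $p$ be a shifted and clipped prediction. The run on instance $j$ is determined by its number of phases $T_j$ and by $\lfloor Np/c^{T_j}\rfloor$. We count the possibilities for these data.

Let $p^*_i$ be nearest to $p$, and put $\tau=T_i$. There are at most $q\log_2(nC)$ choices of $(i,\tau)$. Fix one. Since $\|p-p^*_i\|_\infty<c^{\tau+1}$, the vector $\lfloor Np/c^\tau\rfloor$ takes at most $(2cN+1)^n$ values. Every $T_j$ is at least $\tau$, so this vector and $T_j$ determine $\lfloor Np/c^{T_j}\rfloor$.

By the triangle inequality, $\|p-p^*_j\|_\infty$ lies in a fixed interval of length $2c^{\tau+1}$. This interval contains at most two powers $c^t$ with $t>\tau$, and comparing the distance with them determines $T_j$. Each comparison is decided by comparing every coordinate of $p$ with two fixed numbers. So $(T_1,\dots,T_q)$ takes at most $(8q+1)^n$ values. Shattering therefore requires
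$$2^q\le q\log_2(nC)\,(2cN+1)^n(8q+1)^n,$$
which gives the upper bound.

For the lower bounds, take $k=\lfloor\frac14\log_2n\rfloor$, $L=2^k$ and $\lambda=1$, so that $B\le64\sqrt n$. Let $\Xi$ be the set of all $\hat p^\sigma$. On these predictions the adaptive rule gives $c^T\le B$ for every instance of Proposition 1, with the same $T$ on all query instances. Hence $L\varepsilon\le LB/N\le1/20$, and (a) and (b) apply. The work in (a) is $O(n^{-1/4}\log n)H$.

Uniform convergence with accuracy $\alpha$ makes empirical risk minimization over $\Xi$ a learner with accuracy $2\alpha$. Both claims follow from Lemma 1 with $q=dk$. ∎

## 5 A Network That Reads the Prediction

This section proves Proposition 1. The network has four parts. Two *anchors* hold a reference price. A *circuit* folds one predicted price to expose one bit. Pairs of *rivals* fight a price war if this bit is wrong. A *clock* waits $\Theta(L)$ sweeps and then lifts every node to its optimal price.

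### 5.1 Construction

**Units.** In phase $t$, multiply all prices by $\varepsilon=c^t/(N\lambda)$, and call $\ell_e=a_e/\lambda$ the *length* of $e$. Except in Lemma 5, we consider only the first phase. In these units, prices carry over unchanged between phases, each rise is at least $\varepsilon$, and rounding changes a length by less than $\varepsilon$. So 1-CS gives, for $e=(v,w)$,
$$p_v>p_w+\ell_e+2\varepsilon\ \Rightarrow\ e\text{ is saturated},\qquad p_v<p_w+\ell_e-2\varepsilon\ \Rightarrow\ e\text{ is empty}.\tag{1}$$
In both cases no arc of $e$ is admissible. Put
$$\theta_l=2^{k+1-l},\qquad S=8\theta_0,\qquad U_l=10n\cdot4^{k+1-l}.$$
Then $B=4LS$.

**The network.** There are anchors $o,o'$, clock nodes $z,z'$, and $n-4$ *circuit nodes*. The table lists the circuit nodes and the *circuit edges* leaving them. The number of data nodes is $n-2d-2k-6\ge d+1$.

| Node | Supply | Outgoing circuit edges (capacity) |
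|---|---|---|
| data nodes $y_0,y_1,\dots$ (layer 0) | 1 | to $o'$ ($U_0$) |
| $\mathrm{lo}_l$ (layer $l\in[k]$) | 1 | to each node of layer $l-1$ ($U_l$) |
| $\mathrm{hi}_l$ (layer $l\in[k]$) | $U_l+1$ | to each node of layer $l-1$ ($U_l$) |
| $\mathrm{top},\mathrm{bot}$ (layer $k+1$) | 1 | to $\mathrm{hi}_k$ and $\mathrm{lo}_k$ ($U_{k+1}$) |
| $r$, in each of $d$ rival pairs $(r,r')$ | 4 | to $\mathrm{bot}$ (5), $\mathrm{top}$ (3), each data node (1) |
| $r'$ | 2 | to $r$ (3), each data node (1) |

Let $M$ be one more than the total capacity of the circuit edges. It also exceeds the total supply of the circuit nodes. Put $Q=nM$ and $P=4nQ$.

- Each clock node has supply $Q$ and an edge of capacity $2Q$ to the other.
- The node $z$ has a *lifting edge* of capacity $M$ to every circuit node.
- Every $v\ne o$ has a *star edge* $(v,o)$. Its capacity is $2P$ for $v=o'$ and $4Q$ otherwise.
- The node $o'$ has supply $P$, and $o$ demands the total supply.

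We will use four properties.

**(N1)** The circuit edges entering a node of layer $l$ have total capacity below $U_l-1$.

**(N2)** A node whose star edge is saturated has negative surplus.

**(N3)** An anchor with nonnegative surplus is priced at most $2\varepsilon$ above the other. An anchor with nonpositive surplus is priced at most $2\varepsilon$ below the other.

**(N4)** If all star edges except $(o',o)$ are empty, then $g_o+g_{o'}\le M-2Q<0$.

For (N3), an empty edge $(o',o)$ gives $g_o<0<g_{o'}$, and a saturated one gives $g_{o'}<0<g_o$. Now apply (1). The other properties follow by adding capacities.

**The instances.** An edge is *off* if it has cost $C$, and hence length at least $2B$. Every edge not mentioned below is off. For $a^{i,j,b}$, write $\mathrm{hi}_0=y_i$ and $\mathrm{lo}_0=y_0$, and assign these lengths:

- Star edges have length 0, and lifting edges have length $-1$.
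- The two clock edges have length $S$. Edges from data nodes to $o'$ have length $-S$.
- For $l\in[k]$, edges from layer $l$ to $\mathrm{hi}_{l-1}$ have length 1. Those to $\mathrm{lo}_{l-1}$ have length $1+\theta_l$ if $l<j$, and 1 otherwise.
- If $b=+1$, then $(\mathrm{top},\mathrm{lo}_k)$ has length $\theta_j+2$ and $(\mathrm{bot},\mathrm{hi}_k)$ has length 1.
- If $b=-1$, then $(\mathrm{top},\mathrm{hi}_k)$ has length 2 and $(\mathrm{bot},\mathrm{lo}_k)$ has length $\theta_j+1$.
- The edges $(r,\mathrm{top})$, $(r,\mathrm{bot})$ and $(r',r)$ have length 1.

Let $h_v$ be $0$ on anchors, $-B$ on clock nodes, $-S+\theta_0$ on data nodes, and $-S$ elsewhere. In the guard instance, the star edge of $v$ has length $h_v$, and all other edges are off.

Let $\bar p=0$ for a query instance and $\bar p=h$ for the guard. The number $\bar p_v-\bar p_w-\ell_{vw}$ is zero on star edges, and at least 1 in absolute value on all other edges. Define a flow $x^*$ by saturating the edges where it is positive, emptying those where it is negative, and balancing each node through its star edge.

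Every star edge is then strictly between its bounds. In the guard it carries the supply of its tail. In a query instance, each circuit node receives $M$ and sends less than $M$ on circuit edges, while $z$ sends $(n-4)M<Q$ on lifting edges. Saturation is excluded by (N2). Thus $x^*$ is optimal, and $\lambda\bar p$ is the unique optimal dual up to a shift.

**The predictions.** Given $\sigma$, set $D_{i,k}=1$ and $D_{i,l-1}=\theta_l+\sigma_{il}D_{i,l}$ for $l=k,\dots,1$. Induction gives $1\le D_{i,l}\le\theta_l-1$, and hence
$$|D_{i,l-1}-\theta_l|=D_{i,l}.\tag{2}$$
Let $\pi_{y_i}=-S+D_{i,0}$ for $i\in[d]$. Let $\pi=-S$ on the other data nodes, and $\pi=h$ elsewhere. Put $\hat p^\sigma=\lambda(B+\pi)$. Its minimum is 0 and its maximum is $\lambda B$. So shifting and clipping leave it unchanged, and the claims about its error follow.

For any prediction, let $p^0$ be the starting prices of the first phase, shifted so that $\max\{p^0_o,p^0_{o'}\}=0$. Call the prediction *tame* if $p^0\le h+1$. For $\hat p^\sigma$, we have $p^0_o=p^0_{o'}=0$ and $\|p^0-\pi\|_\infty\le c\varepsilon$. So $\hat p^\sigma$ is tame.

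### 5.2 Evaluating the circuit

Fix a query instance and a tame prediction. For a data node, put $\operatorname{val}(y)=\max\{p^0_y,-S\}$. For $v$ in layers $1,\dots,k+1$, consider $\operatorname{val}(w)+\ell_{vw}$ over the circuit edges $(v,w)$ that are not off. Let $\operatorname{val}(v)$ be the maximum if $v=\mathrm{hi}_l$, and the minimum otherwise. All values lie in $[-S,-S+2\theta_0+k+3]$, and those outside layer 0 are at least $-S+1$.

Let $E_l=\operatorname{val}(\mathrm{hi}_l)-\operatorname{val}(\mathrm{lo}_l)$. Then $E_l=|E_{l-1}-\theta_l|$ for $1\le l<j$, and $E_l=|E_{l-1}|$ for $l\ge j$. These numbers do not depend on $b$. With $X=\operatorname{val}(\mathrm{bot})+1$ and $Y=\operatorname{val}(\mathrm{top})+1$, we get
$$Y-X=1-b(E_k-\theta_j).\tag{3}$$

The *waiting period* is the part of the first phase before a clock price first exceeds $-2S$. Put $\Delta=2(k+5)\varepsilon\le L\varepsilon\le1/20$.

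**Lemma 2.** *The phase does not end during the waiting period, which contains the first $L$ sweeps. In this period, the upper bounds below always hold, and the lower bounds hold after sweep $k+5$:*
$$|p_o|,|p_{o'}|\le2\varepsilon,\qquad |p_v-\operatorname{val}(v)|\le2(l+2)\varepsilon\quad\text{for }v\text{ in layer }l,$$
$$p_r,\ p_{r'}-1\in[X-\Delta,\ \max\{X,Y\}+\Delta].$$

*Proof.* **Upper bounds.** For $r$ we prove the bound with $\Delta-2\varepsilon$ in place of $\Delta$. The bounds hold initially by tameness. While they hold, all nodes other than the anchors have price at most $-S/2$. Consider the first rise that violates one.

Suppose it takes an anchor above $2\varepsilon$. By (N3), the other anchor is above 0, so it has also risen. Both have nonnegative surplus by Fact 1. By (1), all other star edges are empty. This contradicts (N4).

Otherwise it takes a circuit node $v$ above its bound, and hence above $-S$. Since $p_z\le-2S$, the lifting edge into $v$ is empty. We apply (1) with the bounds at the other nodes.

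- If $v$ is in layer $l$, then an outgoing edge of capacity $U_l$ is saturated, and two are if $v=\mathrm{hi}_l$. By (N1), $g_v<0$.
- If $v=r$, its edges to $\mathrm{top}$ and $\mathrm{bot}$ are saturated, so $g_r\le4+3-8<0$.
- If $v=r'$, its edge to $r$ is saturated, so $g_{r'}\le2-3<0$.

Each case contradicts Fact 1.

**Duration.** If all surpluses were zero, (N3) would give $p_o\ge-2\varepsilon$. All star edges except $(o',o)$ would then be empty, contradicting (N4). So the phase cannot end.

If one clock node is more than $S+2\varepsilon$ above the other, its outgoing clock edge is saturated and its incoming one is empty. Its surplus is then negative. So an iteration increases the larger clock price by at most $S+2\varepsilon$, and a sweep by at most $3S$. After $L$ sweeps this price is at most $-B+1+3LS\le-2S$.

**Lower bounds.** By (N3), both anchors are at least $-2\varepsilon$ after sweep 1. For the rest of the waiting period, the star edges of circuit nodes are empty. A visit to a circuit node therefore ends with at least its supply leaving on circuit edges.

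We show by induction that the bound for layer $l$ holds after sweep $l+2$. A data node sends flow to $o'$, so $p_y\ge-S-4\varepsilon$. Also $p_y\ge p^0_y$. For $l\ge1$, the bound for layer $l-1$ makes all off edges out of layer $l$ empty. So a visited node of layer $l$ sends flow on a circuit edge that is not off, and $\mathrm{hi}_l$ sends flow on both. Now (1) gives the bound. It persists because prices only rise.

Similarly, $r$ must send flow to $\mathrm{bot}$ in sweep $k+4$, since $4>3$. Then $r'$ must send flow to $r$ in sweep $k+5$. This gives the last two bounds. ∎

### 5.3 Slow runs

**Lemma 3.** *If $Y\ge X+1$, the work is at least $H$.*

*Proof.* Fix a rival pair, and let $x$ be the flow on $(r',r)$. Consider the first $L$ sweeps and the quantity
$$\mu=\max\{X+\Delta+2\varepsilon,\ p_r,\ p_{r'}-1\}.$$
Initially $\mu$ equals its first term.

Suppose $r$ rises above that term. Its edge to $\mathrm{bot}$ is then saturated and its lifting edge is empty. So $g_r\ge0$ forces $x>0$, and $p_r\le p_{r'}-1+2\varepsilon$. Suppose instead that a rise takes $p_{r'}-1$ above that term. Then $g_{r'}\ge0$ forces $x\le2$, and $p_{r'}-1\le p_r+2\varepsilon$. Hence $\mu$ grows by at most $2\varepsilon$ per iteration and $4\varepsilon$ per sweep. It follows that $p_r\le X+6L\varepsilon\le X+0.3$.

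After sweep $k+5$, Lemma 2 gives $p_{\mathrm{top}}+1-2\varepsilon\ge X+0.9$. So $(r,\mathrm{top})$ is empty, as are the star edges and off edges of both rivals. Thus
$$g_r\ge x-1,\qquad g_{r'}\ge2-x.$$
Every visit to $r$ ends with $x\le1$, and every visit to $r'$ ends with $x\ge2$. In any two consecutive sweeps, $x$ must therefore both increase and decrease. At fixed prices only one direction of an edge can be admissible, so one of the rivals rises.

Each of the $d$ pairs makes at least $\lfloor(L-k-5)/2\rfloor\ge L/8$ rises, and each rise costs at least $d$. ∎

By (3), $Y-X\ge1$ for at least one value of $b$. This proves part (b) of Proposition 1. The next lemma is part (c).

**Lemma 4.** *If $\varepsilon\le1/(nL)$, a prediction that is not tame has work at least $H$ on $a^\circ$.*

*Proof.* Let $p^0_v>h_v+1$. When the first phase ends, the star edge of $v$ is unsaturated by (N2). Hence $p_o\ge p_v-h_v-2\varepsilon>1-2\varepsilon$.

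By (N3), $p_{o'}\le\max\{0,p_o+2\varepsilon\}$ at all times. So, by (N3) again, a rise of $o$ increases $\max\{0,p_o\}$ by at most $4\varepsilon$. The node $o$ therefore rises at least $1/(8\varepsilon)\ge nL/8$ times, at cost $n-1$ each. ∎

### 5.4 Fast runs

We first show that every instance finishes quickly once the prices are near $\bar p$.

**Lemma 5.** *Consider any phase on the guard or a query instance. Suppose that, after a shift, it starts with $p\le\bar p+2c\varepsilon$. Then $p\le\bar p+(2c+10)\varepsilon$ throughout the phase. If also $p\ge\bar p-2c\varepsilon$ at some moment, then the rest of this phase and each later phase have $O(n)$ rises and sweeps.*

*Proof.* Suppose $g_v>0$, and let $x$ be the current flow. Decomposing $x^*-x$ gives a simple path from $v$ to a node with negative surplus. Its arcs are residual for $x$, and their reverses are residual for $x^*$. Its last node has not risen in this phase.

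By (1) and the properties of $\bar p$, the value $p-\bar p$ drops by at most $2\varepsilon$ along a star edge of this path. It does not drop along any other edge. A simple path has at most two star edges, so
$$g_v>0\ \Rightarrow\ p_v\le\bar p_v+\kappa,\qquad\kappa=(2c+4)\varepsilon.$$
A node above this level never starts another iteration. By (N3), the first anchor to exceed $\kappa$ stops at or below $\kappa+2\varepsilon$, and the second at or below $\kappa+4\varepsilon$. By (N2), a rise of any other node $v$ ends at or below $p_o+\bar p_v+2\varepsilon$. This proves the first claim.

Once the lower bound also holds, each node has only $O(1)$ rises left. Since $(4c+12)\varepsilon<1$, condition (1) shows that every non-star edge carries its flow in $x^*$ and has no admissible arc.

Suppose three consecutive sweeps then contain no rise. Each star edge can be used in at most one direction. After the first sweep, nothing more is pushed into $o$. After the second, $o$ has no positive surplus. A node with positive surplus in the third sweep thus has no admissible arc and must rise, a contradiction. So only $O(n)$ sweeps remain.

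The final flow is feasible and agrees with $x^*$ outside the star, so it equals $x^*$. By (1), $|p_v-p_o-\bar p_v|\le2\varepsilon$ for all $v$. The next phase has parameter $\varepsilon/c$, so it satisfies both hypotheses at its start. Induction completes the proof. ∎

**Lemma 6.** *On $a^\circ$ and on $a^{i,j,\sigma_{ij}}$, the prediction $\hat p^\sigma$ leads to $O(n(k+T)+L)$ rises and sweeps.*

*Proof.* The first claim of Lemma 5 applies, so all prices in the first phase lie in $[-B-1,1]$. Off edges are therefore empty and never admissible. Only $O(n)$ edges are not off, so each sweep has $O(n)$ rises by Fact 1. Also $p_o\ge0$ throughout. If the phase ends before a sweep used below, we append sweeps that do nothing. Their visits still end with $g_v\le0$.

On the guard, a visit to $v\ne o$ ends with flow on its star edge. So $p\ge h-2\varepsilon$ after one sweep, and Lemma 5 finishes the proof.

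On the query instance, $|E_0-D_{i,0}|\le2c\varepsilon$. By (2), $|E_k-D_{i,j-1}|\le2c\varepsilon$. Since $b=\sigma_{ij}$, equation (3) gives
$$Y-X\le1-D_{i,j}+2c\varepsilon\le2c\varepsilon.$$
We split the run into three parts.

*The first $k+5$ sweeps.* These contain $O(nk)$ rises.

*The rest of the waiting period.* Lemma 2 confines each anchor and circuit node to an interval of length $O(k\varepsilon)$. These nodes make $O(nk)$ rises in total. Lifting edges are not admissible, so the clock makes $O(1)$ rises per sweep.

The supply $Q$ exceeds the total lifting capacity. So, at any time in the phase, a visit to a clock node ends with flow on its clock edge or its star edge. For $z$ this gives
$$p_z\ge\min\{p_{z'}+S,0\}-2\varepsilon,\tag{4}$$
and symmetrically for $z'$. The smaller clock price thus gains at least $S/2$ per sweep until it reaches $-2\varepsilon$. The waiting period lasts $O(B/S)=O(L)$ sweeps.

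*After the waiting period.* One clock price exceeds $-2S$. By (4), both are at least $-2\varepsilon$ after $O(1)$ further sweeps. Suppose a visit to a circuit node $v$ in the next sweep ends with $p_v<-2\varepsilon$. Then its lifting edge is saturated and its star edge is empty. It receives at least $M$ and sends less than $M$, so $g_v>0$, a contradiction. Hence $p\ge-2\varepsilon$ after that sweep. By Lemma 5, the remainder of the run has $O(nT)$ rises and sweeps. ∎

By Fact 1, the work in Lemma 6 is $O(n^2(k+T)+nL)$. Since $H=\Theta(n^2L)$, this proves part (a) and completes the proof of Proposition 1. ∎

## 6 Conclusion

The time bounds of CYY for cost-scaling ε-relaxation cannot be improved without changing the algorithm. Their sample bound is optimal when the number of phases is tuned. Under the adaptive rule, the factor $\log(nC)$ becomes $\log n$ and can be reduced no further. Our lower bound for the adaptive rule concerns uniform convergence, and we leave open whether some learner can do better there. The sample complexity for costs bounded by a constant also remains open.

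## A Omitted Proofs

### A.1 Proof of Lemma 1

By condition 2, the parameter given by condition 1 has loss $H$ on every $a^{i,-\sigma_i}$. So the instances $a^{i,+1}$ are shattered with threshold $H/2$.

For the learning bound we use Assouad's method. Let $\beta=24\alpha\le1/4$. The distribution $\mathcal D_\sigma$ returns $a^\circ$ with probability $1/2$. Otherwise it draws $i$ uniformly and returns $a^{i,\sigma_i}$ with probability $\frac12+\beta$, and $a^{i,-\sigma_i}$ with the remaining probability. By condition 1, the optimal expected loss is at most $\alpha H+\frac H2(\frac12-\beta)$.

Given a parameter $\xi$, choose $\tau\in\{\pm1\}^q$ so that $\xi$ has loss $H$ on all $a^{i,-\tau_i}$. If this is impossible, $\xi$ has loss $H$ on $a^\circ$, and we choose $\tau$ arbitrarily. Let $\phi$ be the fraction of coordinates where $\tau$ and $\sigma$ differ. In both cases the expected loss of $\xi$ is at least $\frac H2(\frac12-\beta+2\beta\phi)$. Its excess loss is thus at least $(\beta\phi-\alpha)H$, which exceeds $\alpha H$ when $\phi\ge1/8$.

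If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(\mathcal D_\sigma\,\|\,\mathcal D_{\sigma'})=\frac{\beta}{q}\ln\frac{1+2\beta}{1-2\beta}\le\frac{8\beta^2}{q}.$$
Suppose the learner has at most $q/(16\beta^2)$ samples. By Pinsker's inequality, the two sample distributions are within total variation distance $1/2$. For uniformly random $\sigma$, each coordinate of the learner's $\tau$ is therefore wrong with probability at least $1/4$. So $\mathbb E\phi\ge1/4$, which gives $\Pr[\phi\ge1/8]\ge1/7$. For some $\sigma$, the learner fails with probability greater than $1/8$. ∎
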